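# One Direction Is Enough in the Adversarial Examples Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meunier, Scetbon, Pinot, Atif and Chevaleyre proved that the game between a randomized classifier and a randomized attacker has a value. An optimal attack can therefore be chosen without seeing the classifier. We ask whether it can also be chosen without seeing the input. For linear classifiers it nearly can, after multiplying the budget by a factor that does not depend on the dimension, the norm, the data or the size of the mixture. Every mixture has one direction $u$ such that, at every input $x$, its error under the best perturbation of size $\varepsilon$ is at most the sum of its errors at $x\pm K\varepsilon u$, plus $O(\log K/K)$. This rate is sharp. It follows that the equilibrium attack can be replaced by additive noise, and this extends to networks of any depth whose first layer has bounded width. We then derive a polynomial-time algorithm that weights a pool of linear classifiers without an attack oracle. For $\ell_\infty$ attacks, its guarantee is optimal up to one logarithm unless P = NP.

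## 1 Introduction

A single linear classifier is easy to attack, because one direction is optimal at every input. Mixtures are meant to remove this weakness. The best attack on a mixture must decide, input by input, which components to fool together, and this is NP-hard even for linear components [22, 13].

Meunier et al. [18] showed that the resulting game has no duality gap. Their equilibrium attack is oblivious to the classifier, but it is an arbitrary randomized map from inputs to perturbed inputs, obtained by compactness. Their algorithms for the classifier need either an oracle for the NP-hard attack, or a sampling step whose error bound is exponential in the inverse regularization parameter. We study two questions.

**Q1:** Does the equilibrium attack need to look at the input?

**A1:** For linear classifiers, looking is worth only a constant factor in the budget, at any fixed accuracy. In Section 3 we attach to each mixture one direction, defined from its weight vectors alone. It gives a near-optimal attack at all inputs and budgets simultaneously. Adding noise along it also makes the mixture robust in every other direction. We deduce that, when the biases are free, input-independent noise of size $K\varepsilon$ forces on every classifier a risk within $O(\log^2K/K)$ of the value of the game at budget $\varepsilon$. With fixed biases a further factor $2$ in the risk is necessary. The best mixture thus has only noise to fear, and for $\ell_p$ norms with $p\ge2$ it can withstand budgets of order $\sqrt d$ times larger than any single linear classifier.

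**Q2:** Can the classifier find a good mixture without solving the attacker's NP-hard problem?

**A2:** Yes. In Section 4 we give a convex program for $\ell_2$ and $\ell_\infty$ attacks. Its solution has certified risk, at budget $\varepsilon$, at most $2+\gamma$ times the value of the game at budget $K\varepsilon$, plus $O_\gamma(1/K^2)$. For $\ell_\infty$ it is NP-hard to improve the factor $2$, or to improve the additive term by more than a factor of order $\log K$.

## 2 The Blind Attack Problem

### 2.1 A Motivating Example

In the one-dimensional example of [18], the optimal attacker tosses a coin and moves left or right. Consider instead the uniform mixture of the classifiers $f_k(x)=x_k$, $k=1,\dots,d$, under Euclidean attacks. At an input with positive coordinates and label $+1$, the best attack spends its budget on the smallest coordinates. Two inputs may therefore call for orthogonal attacks.

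However, a perturbation of norm $\varepsilon$ moves at most $d/K^2$ coordinates by more than $K\varepsilon/\sqrt d$. Let $u=(1,\dots,1)/\sqrt d$. The fixed perturbation $-K\varepsilon u$ fools all the components that the best attack fools, except for a mass of at most $1/K^2$. For the other label one uses $+K\varepsilon u$.

For a general mixture, the obvious choices of $u$ fail. If the weight vectors are $\tau e_1\pm e_2$ with $\tau$ small, their mean points in a useless direction. If they are $e_1$ and $e_2$ with probabilities $0.6$ and $0.4$, the top principal direction ignores $e_2$. We will instead maximize the *geometric mean* of $|\langle w,u\rangle|$.

### 2.2 General Setting

Let $\mathcal X=\mathbb R^d$ carry an arbitrary norm with closed unit ball $B$. Let $\mathcal Y$ be finite, $\mathbb P$ a Borel distribution on $\mathcal X\times\mathcal Y$, and $\Theta$ a Polish space. As in [18], the loss $l(\theta,(x,y))\in[0,1]$ is Borel, and upper semi-continuous in $(x,y)$. For a distribution $\mu$ on $\Theta$, write $l(\mu,\cdot)=\mathbb E_{\theta\sim\mu}\,l(\theta,\cdot)$ and

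$$\mathcal R^\varepsilon_{adv}(\mu)=\mathbb E_{\mathbb P}\sup_{\|v\|\le\varepsilon}l(\mu,(x+v,y)),\qquad \mathcal V^\varepsilon_{rand}=\inf_\mu\mathcal R^\varepsilon_{adv}(\mu),\qquad \mathcal V^\varepsilon_{det}=\inf_\theta\mathcal R^\varepsilon_{adv}(\delta_\theta).$$

A *linear classifier* is $f_\theta(x)=\langle w,x\rangle+b$, with labels $\pm1$ and loss $\mathbf 1_{yf_\theta(x)\le0}$. Our main results cover a larger family.

**Assumption 1 (Rank $c$).** There is a Borel map $\theta\mapsto W_\theta$ into the $c\times d$ matrices of rank $c$ such that $l(\theta,(x,y))$ depends on $x$ only through $W_\theta x$.

A matrix of smaller rank can be completed with coordinate vectors. So linear classifiers have $c=1$, multiclass linear classifiers have $c<|\mathcal Y|$, and a network whose only access to $x$ is through $c\le d$ first-layer units has rank $c$. The matrix varies with $\theta$, so a mixture may use all $d$ dimensions.

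We call $\Theta$ *closed under translations* if there is a Borel map $(\theta,a)\mapsto\theta_a\in\Theta$ with $l(\theta_a,(x,y))=l(\theta,(x+a,y))$. This holds when the first-layer biases are free.

### 2.3 The Value of Noise

A blind attacker adds a random vector that is independent of the classifier, the input and the label.

**Definition 1.** With $\nu$ ranging over the distributions on $\varepsilon B$, let

$$\mathcal V^\varepsilon_{noise}=\sup_\nu\ \inf_{\theta\in\Theta}\ \mathbb E_{(x,y)\sim\mathbb P,\ a\sim\nu}\,l(\theta,(x+a,y)).$$

This is the dual problem of [18], restricted to convolutions of $\mathbb P$. In particular $\mathcal V^\varepsilon_{noise}\le\mathcal V^\varepsilon_{rand}\le\mathcal V^\varepsilon_{det}$.

## 3 Blind Strategies in the Adversarial Game

### 3.1 The Directions of a Mixture

Set

$$\eta(K)=\frac{2(1+\log(1+K))}{K},\qquad \bar\eta(K)=\frac{(1+\log(1+2K))^2}{K}.$$

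**Theorem 1.** *Under Assumption 1, for every mixture $\mu$ there are $u_1,\dots,u_c\in B$, depending only on the law of $W_\theta$, such that the following hold for all $(x,y)$, all $\varepsilon>0$, all $K\ge1$ and all $\|v\|\le\varepsilon$.*

*(i) If the loss is quasi-convex in $x$, as it is for binary and multiclass linear classifiers, then*

$$l(\mu,(x+v,y))\le\sum_{j=1}^c\Big[l(\mu,(x+K\varepsilon u_j,y))+l(\mu,(x-K\varepsilon u_j,y))\Big]+c\,\eta(K).\tag{1}$$

*For the Euclidean norm, $\eta(K)$ can be replaced by $2.5/K$.*

*(ii) Let $\xi=\sum_jt_ju_j$, with $t$ uniform in the unit $\ell_1$ ball of $\mathbb R^c$. For any loss,*

$$\big|\mathbb E_\xi\, l(\mu,(x+v+K\varepsilon\xi,y))-\mathbb E_\xi\, l(\mu,(x+K\varepsilon\xi,y))\big|\le c^2\bar\eta(K).\tag{2}$$

The matrix $U=(u_1,\dots,u_c)$ maximizes $\mathbb E_\mu\log|\det(W_\theta U)|$, with $W_\theta$ suitably normalized. For linear classifiers there is a single direction,

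$$u\in\operatorname*{argmax}_{u'\in B}\ \mathbb E_\mu\log\frac{|\langle w,u'\rangle|}{\|w\|_2}.$$

Inequality (1) serves the attacker, who can toss a coin between $\pm K\varepsilon u$. Inequality (2) serves the classifier, who can smooth along one segment and become robust on a full $d$-dimensional ball.

**Proposition 1.** *There is an absolute constant $\kappa>0$ with the following property. Let $K\ge2$ and $p\in\{1,2\}$. There is a mixture of linear classifiers on some $\ell_p^d$ such that, for every $u_1\in B$, inequality (1) fails somewhere if $\eta(K)$ is replaced by $\kappa\log K/K$ when $p=1$, or by $\kappa/K$ when $p=2$.*

### 3.2 The Equilibrium Attack Can Be Noise

**Theorem 2.** *The supremum in Definition 1 is attained. For every norm, every $\mathbb P$, every $\varepsilon>0$ and every $K\ge1$:*

*(i) if $\Theta$ consists of linear classifiers, then $\mathcal V^\varepsilon_{rand}\le2\,\mathcal V^{K\varepsilon}_{noise}+\eta(K)$;*

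*(ii) if $\Theta$ satisfies Assumption 1 and is closed under translations, then*

$$\mathcal V^\varepsilon_{noise}\ \le\ \mathcal V^\varepsilon_{rand}\ \le\ \mathcal V^{K\varepsilon}_{noise}+c^2\bar\eta(K).$$

**Remark 1.** Let $d=1$ and let $\mathbb P$ be uniform on $(\varepsilon,+1)$ and $(-\varepsilon,-1)$. If $\Theta=\{x\mapsto x\}$, then $\mathcal V^\varepsilon_{rand}=1$, while no translation causes errors on both points. So the factor $2$ in (i) is necessary.

If $\Theta=\{x\mapsto x+b: b\in\mathbb R\}$, moving both points to $0$ gives $\mathcal V^\varepsilon_{rand}\ge\frac12$. Taking $b$ uniform in $[-(K+1)\varepsilon,(K+1)\varepsilon]$ gives $\mathcal V^{K\varepsilon}_{noise}\le\frac12-\frac1{2(K+1)}$. So the dependence on $K$ in (ii) is optimal up to logarithms.

### 3.3 What Randomization Buys

Theorem 2 has no dimension-free analogue for $\mathcal V_{det}$. The next result gives the largest possible horizontal gap between the curves $\varepsilon\mapsto\mathcal V^\varepsilon_{rand}$ and $\varepsilon\mapsto\mathcal V^\varepsilon_{det}$, which [18, Figure 2] plots for a planar example.

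**Proposition 2.** *Let $\Theta$ be the set of all linear classifiers on $\ell_p^d$, with $2\le p\le\infty$.*

*(i) For every $\mathbb P$ and all $r,\varepsilon>0$, we have $\mathcal V^r_{det}\le\mathcal V^\varepsilon_{noise}+r\sqrt d/\varepsilon$.*

*(ii) Let $d$ be a power of two, $\delta\in(0,\frac12)$ and $r=1+\delta^{-1}\log(1/\delta)$. There is a distribution $\mathbb P$ with*

$$\mathcal V^{\,r}_{det}\ge\tfrac12-\delta\qquad\text{and}\qquad\mathcal V_{rand}^{\sqrt{\delta d}}\le2\delta .$$

## 4 Finding Near-Optimal Mixtures

We do not claim that the direction of Theorem 1 can be computed efficiently. For $\ell_2$ and $\ell_\infty$ we replace it by a covariance matrix, which leads to a convex problem.

### 4.1 A Spectral Regularization

Let $p\in\{2,\infty\}$. As in [18, Section 4.2], $\Theta$ is a finite pool, here a list of linear classifiers $(w_k,b_k)_{k\le L}$, and $\mathbb P$ is uniform on $(x_i,y_i)_{i\le N}$. All data are rational. Define

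$$m_{ki}=y_i(\langle w_k,x_i\rangle+b_k),\qquad T_k=\{m_{ki}:m_{ki}>0\}\cup\{\infty\},$$

$$\mathcal S_2=\{\Sigma\succeq0:\operatorname{tr}\Sigma\le1\},\qquad\mathcal S_\infty=\{\Sigma\succeq0:\Sigma_{jj}\le1\text{ for all }j\}.$$

For a distribution $\pi$ on the pairs $(k,t)$ with $t\in T_k$, let $\lambda_\pi$ be the law of $k$, and let

$$J(\pi)=\mathbb E_{\pi}\Big[\frac1N\sum_{i=1}^N\mathbf 1_{m_{ki}<t}\Big]+\varepsilon^2\max_{\Sigma\in\mathcal S_p}\Big\langle\Sigma,\ \mathbb E_\pi\frac{w_kw_k^\top}{t^2}\Big\rangle .$$

The algorithm minimizes $J$ and returns $\lambda_\pi$. This is a semidefinite program of polynomial size. The ellipsoid method solves it to accuracy $\delta$ in time polynomial in the input size and $\log(1/\delta)$.

**Theorem 3.** *For every $\pi$, we have $\mathcal R^\varepsilon_{adv}(\lambda_\pi)\le J(\pi)$. For every $\gamma>0$ there is $C_\gamma$, depending only on $\gamma$, such that for all $K\ge1$,*

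$$\min_\pi J(\pi)\ \le\ (2+\gamma)\,\mathcal V^{K\varepsilon}_{noise}+\frac{C_\gamma}{K^2}\ \le\ (2+\gamma)\,\mathcal V^{K\varepsilon}_{rand}+\frac{C_\gamma}{K^2}.$$

The program involves neither $K$ nor $\gamma$, so one solution satisfies all these bounds.

**Remark 2.** For $p=2$, $J$ is a margin loss plus the *operator norm* of the second moment of the rescaled weights $w_k/t$. With the *trace* in its place, we would recover the usual squared-norm penalty. The objective would then be linear in $\pi$, and a single classifier would minimize it. In this program, the whole benefit of mixing is the gap between the two norms.

### 4.2 Optimality of the Algorithm

Call a deterministic algorithm an *$(A,K,\Delta)$-solver* if, for every pool, sample and budget, it returns weights $\lambda$ on the pool with

$$\mathcal R^\varepsilon_{adv}(\lambda)\le A\,\mathcal V^{K\varepsilon}_{rand}+\Delta .$$

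It need not estimate either side.

**Theorem 4.** *Let $p=\infty$ and assume $\mathrm P\ne\mathrm{NP}$. Even for samples of one point, there is no polynomial-time $(A,K,\Delta)$-solver in either of the following cases:*

*(i) $1\le A<2$, $0\le\Delta<1-A/2$, and $K\ge1$ is arbitrary;*

*(ii) $A\ge1$ is arbitrary, $K$ is large enough in terms of $A$, and $\Delta=1/(50K^2\log K)$.*

## 5 Related Work and Discussions

**Game Theory.** Equilibrium attacks that are oblivious to the classifier appear in [22, 6, 18]. All of them depend on the input. Pal and Vidal [21] find an equilibrium in which the *defender* adds input-independent noise to one fixed, locally linear classifier, while the attacker follows the gradient at each input. Dbouk and Shanbhag [10] bound the reduction in risk that mixing can bring at a fixed budget. In [14], binary mixtures are matched by deterministic classifiers taken from a larger class. Proposition 2 keeps the class fixed and compares budgets. Its first part is a version of the known $\sqrt d$ relation between random and adversarial perturbations [12].

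**Universal Perturbations and Smoothing.** Input-independent attacks on a single network were introduced in [19]. We know of no earlier dimension-free comparison between such attacks and the optimal attack on a mixture. Inequality (2) is a form of randomized smoothing [8]. Noise that certifies *every* base classifier in $\ell_\infty$ must grow with the dimension [5]. Ours does not, because it is adapted to the mixture and each component has low rank. The bound says nothing about wide networks, and we do not know the best dependence on $c$.

**Algorithms for Mixtures.** For linear components, [22] gives an exact attack in time exponential in $L$. It also gives an efficient one when all components can be fooled together. The attacks of [9] and [13] are guaranteed to fool, respectively, some component and an inclusion-maximal set of components. To our knowledge, no polynomial-time approximation of the optimal mixture was known, nor any hardness of approximating it. Semidefinite certificates and relaxed budgets were used for deterministic classifiers in [23, 1]. Remark 2 extends to mixtures the link between robustness and regularization of [25], and is related to the heuristic diversity penalty of [16].

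**Origins of the Tools.** The principle that a random linear form is dominated in probability by one scale function is the Nikishin–Maurey factorization theory [20, 17]. For a deterministic matrix, the determinant maximization of Lemma 1 is the proof of Auerbach's lemma. Maximizing an expected logarithm also appears in competitive investment [4] and in plank problems [26]. Averaging over Cauchy steps is what gives us exactly $c$ vectors and sharp tails in $K$. Lemma 2 is an explicit form of Maurey's extension of Grothendieck's theorem [17]. Lemma 3 adapts a pruning idea from structural complexity [24, 3], and Theorem 4 rests on the PCP results of [15, 7].

# Supplementary Material

## A Notations

Logarithms are natural. For $\Sigma\succeq0$ we write $\|w\|_\Sigma=(w^\top\Sigma w)^{1/2}$, and $\Sigma^{\circ n}$ for the entrywise power.

We use two facts about independent standard Cauchy variables $C,C_1,C_2,\dots$. First, $\sum_jz_jC_j$ has the law of $\|z\|_1C$. Second, Poisson's formula gives $\mathbb E\log|C-\zeta|=\log|i-\zeta|$ when $\operatorname{Im}\zeta\le0$. Taking $\zeta=-1/s$ and $\zeta=-i/s$, we get for $s\ge 0$

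$$\mathbb E\log|1+sC|=\tfrac12\log(1+s^2),\qquad\tfrac12\,\mathbb E\log(1+s^2C^2)=\log(1+s).\tag{3}$$

## B Useful Lemmas

**Lemma 1.** *Let $W$ be a random $c\times d$ matrix of rank $c$. There is a matrix $U$ with columns $u_1,\dots,u_c\in B$ such that $WU$ is almost surely invertible and, for all $v\in B$ and $K>0$,*

$$\Pr\big[\|(WU)^{-1}Wv\|_1>K\big]\le c\,\eta(K).$$

*For the Euclidean norm, the bound $2.5\,c/K$ holds.*

*Proof.* Replacing $W$ by $(WW^\top)^{-1/2}W$ leaves the statement unchanged, so assume that its rows are orthonormal. Let $F(U)=\mathbb E\log|\det(WU)|$.

On the compact set $B^c$ the integrand is uniformly bounded above, so $F$ is upper semi-continuous by Fatou's lemma. If $U$ is a standard Gaussian matrix, so is $WU$, and $\log|\det(WU)|$ is integrable. Hence $F$ is finite almost everywhere. Let $U$ maximize $F$ on $B^c$. Then $F(U)$ is finite and $WU$ is almost surely invertible. Since the determinant is homogeneous in each column, every matrix $U'$ satisfies

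$$F(U')\le F(U)+\sum_j\log\|u_j'\|.$$

Fix $v\in B$ and put $z=(WU)^{-1}Wv$. For $a\in\mathbb R^c$ we have $\det(W(U+va^\top))=\det(WU)(1+\langle a,z\rangle)$. Therefore

$$\mathbb E_W\log|1+\langle a,z\rangle|\le\sum_j\log\|u_j+a_jv\|.\tag{4}$$

We average (4) over $a=s(C_1,\dots,C_c)$, with $s=2/K$. By Cramer's rule, $\|z\|_1$ is at most a constant divided by $|\det(WU)|$, so $\log(1+\|z\|_1)$ is integrable. The integrand on the left is at most $\log(1+\|a\|_\infty)+\log(1+\|z\|_1)$, so Fubini's theorem applies. By (3),

$$\tfrac12\,\mathbb E_W\log(1+s^2\|z\|_1^2)\le\sum_j\mathbb E\log\|u_j+sCv\|.\tag{5}$$

The left side of (5) is at least $\frac12\log5\cdot\Pr[\|z\|_1>K]$.

To bound the right side, put $b=2s/\pi=4/(\pi K)$. We have $\Pr[s|C|>t]\le\min(1,b/t)$. Each term is therefore at most

$$\mathbb E\log(1+s|C|)\le\int_0^\infty\frac{\min(1,b/t)}{1+t}\,dt\le b\big(1+\log(1+1/b)\big).$$

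The first claim follows from $1/b\le K$ and $8/(\pi\log5)<2$.

For the Euclidean norm, $\|u_j+tv\|\,\|u_j-tv\|\le1+t^2$. By the symmetry of $C$ and (3), each term on the right of (5) is at most $\log(1+s)\le2/K$. Finally $4/\log5<2.5$. ∎

**Lemma 2.** *For every $\beta\in(0,1)$ there is $\kappa_\beta>0$ with the following property. For $p\in\{2,\infty\}$ and $\Sigma\in\mathcal S_p$, there is a symmetric random vector $\xi$ with $\|\xi\|_p\le1$ such that*

$$\Pr\big[|\langle w,\xi\rangle|\ge\kappa_\beta\|w\|_\Sigma\big]\ge1-\beta\qquad\text{for all }w\in\mathbb R^d.$$

*Proof.* For $p=2$, let $g\sim\mathcal N(0,\Sigma)$, $M=\sqrt{2/\beta}$ and $\xi=g\,\mathbf 1_{\|g\|_2\le M}/M$. Each of the events $\|g\|_2>M$ and $|\langle w,g\rangle|<\frac\beta2\|w\|_\Sigma$ has probability at most $\beta/2$. This proves the claim.

For $p=\infty$, raising the diagonal of $\Sigma$ to $1$ only increases $\|w\|_\Sigma$, so assume $\Sigma_{jj}=1$. Define

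$$\Gamma_{ij}=1-\sqrt{1-\Sigma_{ij}}.$$

The power series of $1-\sqrt{1-z}$ has nonnegative coefficients summing to $1$. By Schur's product theorem, $\Gamma$ is positive semidefinite, and it has unit diagonal. Moreover $2\Gamma=\Sigma+\Gamma^{\circ2}$. Hence $\Sigma\preceq2\Gamma$ and $\Gamma^{\circ2}\preceq2\Gamma$. Schur's theorem and induction give $\Gamma^{\circ n}\preceq2^{n-1}\Gamma$.

Let $g\sim\mathcal N(0,\Gamma)$ and $t=(\beta^3/32)^{1/4}$. Put $\xi_j=\sin(tg_j)$ and $\zeta=e^{t^2/2}\xi/t$. Gaussian integration gives $\mathbb E\,\zeta_ig_j=\Gamma_{ij}$ and $\mathbb E\,\zeta_i\zeta_j=\sinh(t^2\Gamma_{ij})/t^2$. Since $2t^2\le1$,

$$\operatorname{Cov}(\zeta-g)=\sum_{n=3,5,\dots}\frac{t^{2n-2}}{n!}\,\Gamma^{\circ n}\preceq\Big(\frac{\sinh(2t^2)}{2t^2}-1\Big)\Gamma\preceq t^4\,\Gamma .$$

Let $\sigma=\|w\|_\Gamma\ge\|w\|_\Sigma/\sqrt2$, which we may assume positive. The event $|\langle w,g\rangle|<\beta\sigma/2$ has probability at most $\beta/2$. By Chebyshev's inequality, the event $|\langle w,\zeta-g\rangle|>\beta\sigma/4$ has probability at most $16t^4/\beta^2=\beta/2$. Outside these two events, $|\langle w,\xi\rangle|\ge te^{-t^2/2}\beta\sigma/4$. ∎

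For the next lemma, take $p=\infty$, $\varepsilon=1$ and the single data point $(0,+1)$. Identify a vector $a$ with the classifier $x\mapsto1-\langle a,x\rangle$. A perturbation $v$ *fools* $a$ if $\langle a,v\rangle\ge1$.

Fix $K$. We say that there is an *$(\alpha,s)$-gap* if, for every $\beta>0$, some polynomial-time map from Boolean formulas to lists of rational vectors has the following two properties.

- If the formula is satisfiable, there is a random $v$ with $\|v\|_\infty\le1$ such that all but a fraction $\beta$ of the entries are each fooled with probability at least $\alpha$. We call these entries *good*.
- If it is unsatisfiable, every $v$ with $\|v\|_\infty\le K$ fools at most a fraction $s$ of the entries.

**Lemma 3.** *Suppose there is an $(\alpha,s)$-gap with $As+\Delta<\alpha$. If a polynomial-time $(A,K,\Delta)$-solver exists, then $\mathrm P=\mathrm{NP}$.*

*Proof.* Choose a rational $\rho\in(0,1)$ with $As/(1-\rho)+\Delta\le(1-\rho)\alpha$. Choose an integer $M>2/\rho$, and let $\beta=\rho^2/(4M)$.

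Given formulas $\varphi_1,\dots,\varphi_M$, we will discard one in polynomial time, in such a way that a satisfiable formula remains if there was one. This suffices to decide satisfiability. Indeed, one keeps fewer than $M$ restrictions of the input formula, branches on the next variable, and discards until fewer than $M$ remain.

Apply the gap map to each $\psi_i=\bigvee_{j\ne i}\varphi_j$, obtaining lists $\Theta_1,\dots,\Theta_M$ on disjoint sets of coordinates. By repeating entries, assume that all lists have the same length $n$ and that $T=\rho n$ is an integer.

Give each entry a load, initially $0$. Repeat the following $T$ times: run the solver on all entries of load less than $1$, and add the returned weights to the loads. Then discard $\varphi_i$ for a list $\Theta_i$ of least total load. That total is at most $T/M<\rho T/2$. Throughout, each load stays below $2$, and at most $T=\rho n$ entries are excluded.

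We only need to check that $\varphi_i$ is not discarded when it is the unique satisfiable formula. In that case $\psi_i$ is unsatisfiable and every other $\psi_j$ is satisfiable. In each round, the uniform mixture on the remaining entries of $\Theta_i$ has risk at most $s/(1-\rho)$ at budget $K$. So the solver's output satisfies $\mathcal R^1_{adv}(\lambda)\le(1-\rho)\alpha$.

Let $G$ be the set of good entries of the other lists. Concatenating their random attacks gives a perturbation in the unit cube, so $\mathcal R^1_{adv}(\lambda)\ge\alpha\lambda(G)$. Hence $\lambda(G)\le1-\rho$ in every round. The remaining entries of the other lists carry total load at most $2\beta nM=\rho T/2$. Thus $\Theta_i$ has total load at least $\rho T/2$, and $\varphi_i$ is not discarded. ∎

## C Proofs

### C.1 Proof of Theorem 1

Apply Lemma 1 to $W_\theta$ with $\theta\sim\mu$. Fix $\|v\|\le\varepsilon$ and let $z_\theta=(W_\theta U)^{-1}W_\theta v/\varepsilon$. Since $W_\theta v=\varepsilon W_\theta Uz_\theta$, for $\mu$-almost every $\theta$ we have

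$$l(\theta,(x'+v,y))=l(\theta,(x'+\varepsilon Uz_\theta,y))\qquad\text{for all }x'.\tag{6}$$

(i) If $\|z_\theta\|_1\le K$, then $x+\varepsilon Uz_\theta$ is a convex combination of the $2c$ points $x\pm K\varepsilon u_j$. By (6) and quasi-convexity, $l(\theta,(x+v,y))$ is at most the largest loss at these points, hence at most the sum. The other values of $\theta$ have mass at most $c\,\eta(K)$, or $2.5c/K$ in the Euclidean case. Integrating gives (1).

(ii) Let $D$ be the unit $\ell_1$ ball of $\mathbb R^c$. By (6), adding $v$ has the same effect on $\theta$ as translating $t$ by $h=z_\theta/K$. When $\|h\|_1\le2$, the set $D\cap(D+h)$ contains $h/2+(1-\|h\|_1/2)D$. So the total variation distance between the laws of $t$ and $t+h$ is at most $\min(1,c\|h\|_1/2)$.

Put $\Lambda=1+\log(1+2K)$. The left side of (2) is at most

$$\frac c{2K}\int_0^{2K/c}\mu\{\|z_\theta\|_1>\tau\}\,d\tau\le\frac{c}{2K}\Big(1+c\int_1^{2K}\frac{2\Lambda}{\tau}\,d\tau\Big)\le\frac{c^2}{2K}\big(1+2\Lambda(\Lambda-1)\big)\le\frac{c^2\Lambda^2}K .$$

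∎

### C.2 Proof of Proposition 1

Take $\varepsilon=1$, $n\ge(2K)^p$ and $d=2n$. Let $w\in\mathbb R^n$ have independent standard entries, Cauchy if $p=1$ and Gaussian if $p=2$. In both cases $\langle w,a\rangle$ has the law of $\|a\|_pw_1$. Put $m_j=w_j$ if $w_j>0$, and $m_j=1+K\|w\|_1$ otherwise.

Fix $\delta\in(0,1)$, and choose $\tau>0$ with $\Pr[K\tau\|m\|_1>\delta]\le\delta$. The mixture is the law of

$$f(x,x')=\langle w,x\rangle+\tau\langle m,x'\rangle .$$

Given a direction $(u,u')\in B$, choose a coordinate $j$ with $|u_j|\le n^{-1/p}\le1/(2K)$. Consider the input $(0,e_j/\tau)$ with label $+1$, where $f=m_j>0$. The perturbation $(-e_j,0)$ causes an error whenever $w_j>0$, which has probability $\frac12$.

A given classifier errs under at most one of the perturbations $\pm K(u,u')$. So the sum of the two losses in (1) equals

$$\Pr\big[m_j\le K|\langle w,u\rangle+\tau\langle m,u'\rangle|\big].$$

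When $K\tau\|m\|_1\le\delta$, this event forces $w_j>0$ and $w_j\le w_j/2+K|\sum_{i\ne j}w_iu_i|+\delta$. The sum is therefore at most $\delta+\Pr[0<w_1\le2K|w_2|+2\delta]$. Consequently the additive term in (1) must be at least

$$\Pr[w_1>2K|w_2|+2\delta]-\delta,$$

which tends to $\frac12\Pr[|w_1|>2K|w_2|]$ as $\delta\to0$.

For $p=2$ this limit is $\frac1\pi\arctan\frac1{2K}$. For $p=1$, the density of $|w_2|$ is at least $1/\pi$ on $[0,1]$, and $\Pr[|w_1|>a]\ge1/(2a)$ for $a\ge1$. The limit is then at least

$$\frac12\int_{1/(2K)}^1\frac{dt}{4\pi Kt}=\frac{\log 2K}{8\pi K}.$$

Taking $\delta$ small enough proves the proposition. ∎

### C.3 Proof of Theorem 2

We use Fan's theorem [11]. Let $X$ be a compact convex Hausdorff space and $Y$ a convex set. If $\psi:X\times Y\to\mathbb R$ is concave and upper semi-continuous in its first argument, and convex in its second, then $\max_X\inf_Y\psi=\inf_Y\max_X\psi$.

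Let $g_\mu(a)=\mathbb E_{\mathbb P}\,l(\mu,(x+a,y))$. This function is bounded, and upper semi-continuous by Fatou's lemma. Hence $\nu\mapsto\int g_\mu\,d\nu$ is upper semi-continuous on the weakly compact set of distributions on $K\varepsilon B$. It is affine in both $\nu$ and $\mu$. By Fan's theorem an optimal noise exists, and

$$\mathcal V^{K\varepsilon}_{noise}=\inf_\mu\max_{\|a\|\le K\varepsilon}g_\mu(a).\tag{7}$$

(i) Take the supremum over $v$ in (1), with $c=1$, and integrate over $\mathbb P$. This gives

$$\mathcal R^\varepsilon_{adv}(\mu)\le g_\mu(K\varepsilon u_1)+g_\mu(-K\varepsilon u_1)+\eta(K).$$

Now take the infimum over $\mu$ and use (7).

(ii) Given $\mu$, let $\bar\mu$ be the law of $\theta_{K\varepsilon\xi}$, where $\theta\sim\mu$ and $\xi$ is the independent noise of Theorem 1. By (2) and $\|\xi\|\le1$,

$$\mathcal V^\varepsilon_{rand}\le\mathcal R^\varepsilon_{adv}(\bar\mu)\le\mathbb E_\xi\, g_\mu(K\varepsilon\xi)+c^2\bar\eta(K)\le\max_{\|a\|\le K\varepsilon}g_\mu(a)+c^2\bar\eta(K).$$

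We conclude again by (7). The lower bound holds because $g_\mu(a)\le\mathcal R^\varepsilon_{adv}(\mu)$ whenever $\|a\|\le\varepsilon$. ∎

### C.4 Proof of Proposition 2

(i) Let $\xi$ be uniform on $[-a,a]^d$ with $a=\varepsilon d^{-1/p}$, so that $\|\xi\|_p\le\varepsilon$. Hyperplane sections of a cube of side $1$ have volume at most $\sqrt2$ [2]. So for $w\neq0$, the density of $\langle w,\xi\rangle$ is at most $1/(a\|w\|_2)$.

The dual norm satisfies $\|w\|_*\le d^{1/2-1/p}\|w\|_2$. Hence, for every $\theta$,

$$\mathcal V^r_{det}\le\mathbb E_\xi\mathcal R^r_{adv}(\delta_{\theta_\xi})=\Pr\big[yf_\theta(x+\xi)\le r\|w\|_*\big]\le\Pr\big[yf_\theta(x+\xi)\le0\big]+\frac{r\sqrt d}{\varepsilon}.$$

Take the infimum over $\theta$.

(ii) Let $h_1,\dots,h_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix. We use the coordinates $z_k(x)=d^{1/p-1}\langle h_k,x\rangle$. They satisfy

$$\|z(v)\|_2=d^{1/p-1/2}\|v\|_2\le\|v\|_p,$$

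and the $\ell_p$ unit vector $d^{-1/p}h_k$ is mapped to $e_k$.

Define $\mathbb P$ by taking $y$ uniform and

$$z_k=y\Big(1+\frac{d^2}\delta\, \iota_kG_k\Big),$$

where $\iota_k$ is Bernoulli$(\delta)$, $G_k$ is standard Gaussian, and all these variables are independent.

Consider the uniform mixture of the classifiers $x\mapsto z_k(x)$. A perturbation of norm $\sqrt{\delta d}$ changes at most $\delta d$ of the coordinates $z_k$ by $1$ or more. On average, $\delta d$ coordinates have $\iota_k=1$. So the adversarial risk is at most $2\delta$.

Now consider a single classifier $f=\sum_ka_kz_k+b$. If $a=0$, its risk is at least $\frac12$. Otherwise normalize $\max_k|a_k|=1$. An attack of norm $r$ can then lower $yf$ by $r$. We have $yf=\sum_ka_k+S$, where

$$S=\frac{d^2}{\delta}\sum_ka_k\iota_kG_k+yb$$

is symmetric. If $\sum_ka_k\le r$, the adversarial risk is at least $\Pr[S\le0]\ge\frac12$.

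If $\sum_ka_k>r$, more than $r-1$ indices have $|a_k|\ge1/d$. Except with probability $(1-\delta)^{r-1}\le\delta$, one of them has $\iota_k=1$. In that case, given $\iota$ and $y$, the variable $S$ is Gaussian with standard deviation at least $d/\delta$. Hence $\Pr[|S|<d]\le2\delta$. Since $\sum_ka_k\le d$, the risk is at least $\Pr[S\le-d]\ge\frac12-\delta$. ∎

### C.5 Proof of Theorem 3

Let $\|v\|_p\le1$, so that $vv^\top\in\mathcal S_p$. If classifier $k$ errs at $x_i+\varepsilon v$ and $m_{ki}\ge t$, then $\varepsilon|\langle w_k,v\rangle|\ge t$. Thus

$$l(\theta_k,(x_i+\varepsilon v,y_i))\le\mathbf 1_{m_{ki}<t}+\varepsilon^2\langle w_k,v\rangle^2/t^2 .$$

Average over $\pi$, maximize over $v$ for each $i$, and average over $i$. This gives $\mathcal R^\varepsilon_{adv}(\lambda_\pi)\le J(\pi)$.

By the minimax theorem for bi-affine functions on compact convex sets, there is $\Sigma\in\mathcal S_p$ with

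$$\min_\pi J(\pi)=\min_{k,\ t\in T_k}\Big\{\frac1N\sum_i\mathbf 1_{m_{ki}<t}+\frac{\varepsilon^2\|w_k\|_\Sigma^2}{t^2}\Big\}.\tag{8}$$

Define $\beta$ by $2/(1-\beta)=2+\gamma$, and let $\xi$ be given by Lemma 2 for this $\Sigma$. By Definition 1, some classifier $k$ has risk at most $\mathcal V^{K\varepsilon}_{noise}$ under the noise $K\varepsilon\xi$.

Put $t_0=\kappa_\beta K\varepsilon\|w_k\|_\Sigma$. By the symmetry of $\xi$, this classifier errs with probability at least $(1-\beta)/2$ on each point with $m_{ki}\le t_0$. Hence

$$\frac1N\sum_i\mathbf 1_{m_{ki}\le t_0}\le(2+\gamma)\,\mathcal V^{K\varepsilon}_{noise}.$$

Let $t$ be the least element of $T_k$ that exceeds $t_0$. Then $m_{ki}<t$ if and only if $m_{ki}\le t_0$. The second term in (8) is at most $1/(\kappa_\beta K)^2$. The theorem follows with $C_\gamma=\kappa_\beta^{-2}$. ∎

### C.6 Proof of Theorem 4

By Lemma 3, it suffices to exhibit gaps with $As+\Delta<\alpha$.

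(i) Guruswami and Raghavendra [15] proved the following for all $\beta,\delta>0$. Given labeled points $(z_i,y_i)$ of $\{\pm1\}^{d-1}$, it is NP-hard to distinguish whether some halfspace classifies a fraction at least $1-\beta$ correctly, or no halfspace classifies more than a fraction $\frac12+\delta$ correctly.

Map such an instance to the list $a_i=d!\,y_i(z_i,1)$. In the first case, after a small shift of the threshold and a rescaling, the inequalities $\langle y_i(z_i,1),v\rangle\ge1$ for the correctly classified points have a common solution. By Cramer's rule they have one with $\|v\|_\infty\le d!$. Then $v/d!$ lies in the unit cube and fools these entries.

In the second case, any entry fooled by $v$ is a point classified correctly by the halfspace that $v$ defines. So every $v$ fools at most a fraction $\frac12+\delta$. This is a $(1,\frac12+\delta)$-gap for every $K$, and $A(\frac12+\delta)+\Delta<1$ for small $\delta$.

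(ii) Let $k\ge3$ be such that $k+1$ is a power of two. Let $H\subset\{\pm1\}^k$ be the Hadamard code, a balanced pairwise independent subgroup of order $k+1$. Consider instances whose variables are split into $k$ disjoint parts. A constraint specifies one variable $i_j$ in each part $j$, together with signs $\sigma_j$. An assignment $z$ satisfies it if $(\sigma_jz_{i_j})_{j\le k}\in H$.

Chan [7] proved that, for every $\beta>0$, it is NP-hard to distinguish whether some assignment satisfies a fraction at least $1-\beta$ of the constraints, or none satisfies more than a fraction $(k+1)2^{-k}+\beta$. Weights on the constraints are removed by rounding and repetition. We may assume $\beta\le(k+1)2^{-k}$.

For each constraint and each $h\in H$, put in the list the vector

$$a=\frac1k\sum_{j=1}^kh_j\sigma_je_{i_j}.$$

*First case.* Let $z$ satisfy a fraction at least $1-\beta$ of the constraints. Draw $g$ uniformly from $H$, and obtain $v$ from $z$ by multiplying all the variables of part $j$ by $g_j$. For a satisfied constraint, $(\sigma_jv_{i_j})_j$ is uniform on $H$. So each of its $k+1$ entries is fooled with probability $\alpha=1/(k+1)$.

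*Second case.* Let $\|v\|_\infty\le K$. Draw independent signs $z_i$ with means $v_i/(2K^2)$. The expected fraction of satisfied constraints is

$$\frac{k+1}{2^k}\ \mathbb E_a\prod_{j=1}^k\Big(1+\frac{h_j\sigma_jv_{i_j}}{2K^2}\Big),$$

where $a$ is uniform in the list. So the product has mean at most $2$. Since $1+x\ge e^{x-x^2}$ for $|x|\le\frac12$, the product is at least

$$\exp\Big(\frac{k\langle a,v\rangle}{2K^2}-\frac k{4K^2}\Big).$$

By Markov's inequality, $v$ fools at most a fraction $s=2e^{-k/(4K^2)}$ of the list.

For $K\ge2$, take the least admissible $k\ge16K^2\log K$. Then $s\le2K^{-4}$ and $\alpha\ge1/(40K^2\log K)$. For $K$ large enough in terms of $A$, we get $As+1/(50K^2\log K)<\alpha$. ∎
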